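# Rewiring can reduce the coalescence bias of weakly coupled branching networks only down to a sharp limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a driven branching network, linear regression on the network activity underestimates the branching parameter $m$, because several sources can activate the same node. Zierenberg, Wilting, Priesemann, and Levina calculated this coalescence bias for all-to-all connectivity. At $m=1$ and small input rate $h$, their formula gives $\sqrt{2h}$. Here we minimize the bias over all finite networks in which every node has branching parameter $m$ and input rate $h$. For $h\to0$ and connection weights $o(h)$, we determine the least bias to leading order, uniformly in $m$. All-to-all connectivity is optimal for $m\le1-\sqrt{2h/3}$. Beyond this point, widening feed-forward chains do better, and at $m=1$ the least bias is $\sqrt{3h/2}$. For every fixed $h$ and vanishing weights, we also find the exact threshold in $m$ from which on the estimate can approach one. Finally, a bias of at least order $\sqrt h$ remains in every network with $m=1$ whose weights are bounded away from one.

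## I. Introduction

Whether an epidemic persists, or how long a spike reverberates in a neural circuit, depends on how many new events a single event triggers. This branching parameter $m$ is rarely observed directly. Instead, one counts events over time and regresses each count on the previous one [1, 2]. For a stationary branching process with input, the slope $\hat m$ of this regression equals $m$.

On a network, the two numbers differ. Zierenberg *et al.* [3] traced the difference to coalescence and calculated it for the driven all-to-all network, where it survives the limit of infinite size. They expected it to remain a leading-order effect on heterogeneous topologies. They also suggested that some cortical networks come nearly as close to criticality as coalescence permits. Both statements concern the best that any topology can do, which a calculation for one topology cannot decide.

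Earlier work has treated driven spreading on random networks [4, 5], the influence of topology on the dynamic range [6], and the rounding of the transition by input [7]. Internal coalescence can be compensated if the weights adapt to the instantaneous activity [8]. Bounds that hold on all static networks are known for the mean adoption level in irreversible spreading [9]. To our knowledge, no such bound is known for the coalescence bias, which depends on stationary fluctuations.

We therefore ask: "How small can the bias $m-\hat m$ be made by the choice of a static topology?" After defining the model (Sec. II), we state the answer for weak connections (Sec. III A). We prove the lower bound (Secs. III B and III C) and construct networks that attain it (Sec. III D). We then bound the bias at $m=1$ without assuming weak connections (Sec. III E), and discuss the scope of the results (Sec. IV).

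## II. Model and methods

### A. Branching network

We use the model of Ref. [3] with time step $\Delta t=1$ and arbitrary static connectivity. The state is $s\in\{0,1\}^N$, and the network activity is $A=\sum_is_i$. An active node $j$ activates node $i$ in the next step with probability $w_{ij}\in[0,1)$. External input activates each node with probability $\lambda=1-e^{-h}$, where $h>0$. Throughout, we assume
$$\sum_iw_{ij}=m>0\quad\text{for every }j,$$
and we write $w=\max_{i,j}w_{ij}$. Incoming weights may have arbitrary sums.

Given $s$, the nodes update independently. Node $i$ becomes active with probability $p_i(s)=1-q_i(s)$, where
$$q_i(s)=e^{-h}\prod_j(1-w_{ij}s_j).\tag{1}$$
The internal drive $y_i=\sum_jw_{ij}s_j$ satisfies
$$\sum_iy_i=mA,\qquad e^{-h-y_i/(1-w)}\le q_i\le e^{-h-y_i}.\tag{2}$$
All transitions have positive probability, so the chain converges to a unique stationary law. We write $\langle\cdot\rangle$ for stationary expectations and $P$ for the transition operator.

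The dynamics can be realized as directed percolation. Independently, each bond $(j,t)\to(i,t+1)$ is open with probability $w_{ij}$, and each site is *marked* by input with probability $\lambda$. In the stationary process, a site is active exactly if it is marked or is reached by an open path from a marked site.

### B. Branching-process approximation

For an infinitely long recording, the linear-regression estimator is
$$\hat m=\mathrm{Cov}[A_{t+1},A_t]/V,\qquad V=\mathrm{Var}[A_t].$$
For the all-to-all network with $N\to\infty$, Ref. [3] obtained $\hat m=m(1-a)$, where $a=1-e^{-h-ma}$. The all-to-all bias $B=ma$ is thus the positive solution $B(m,h)$ of
$$B=m\,(1-e^{-h-B}).\tag{3}$$
Our proofs use $B$ only through this equation. We abbreviate $b=B(1,h)$, so that $b\sim\sqrt{2h}$ as $h\to0$.

### C. Decomposition of the variance

Let $g_t=P^tA$ be the expected activity after $t$ steps, as a function of the initial state. The law of total variance gives
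$$V=\sum_{t\ge0}d_t,\qquad d_t=\langle P(g_t^2)-(Pg_t)^2\rangle .$$
The first term is the noise generated in one step, $\nu=d_0=\langle\sum_ip_iq_i\rangle>0$. The residual $A_{t+1}-\hat mA_t$ has variance $(1-\hat m^2)V$. Conditioning on the state at time $t$ shows that this variance is at least $\nu$. Hence $|\hat m|<1$ and
$$1-\hat m^2\ge\frac{\nu}{V},\qquad\text{equivalently}\qquad\frac{\hat m^2}{1-\hat m^2}\le\frac1\nu\sum_{t\ge1}d_t.\tag{4}$$

Let $\nabla_ig(s)$ be the change of $g$ when $s_i$ is switched from 0 to 1. It does not depend on $s_i$. For independent Bernoulli variables $u_i$ with means $p_i$, the Efron–Stein inequality [10] states that $\mathrm{Var}[g(u)]\le\sum_ip_i(1-p_i)\,\mathbb E[(\nabla_ig(u))^2]$. Therefore
$$d_t\le\Big\langle\sum_ip_iq_i\,P\big[(\nabla_ig_t)^2\big]\Big\rangle.\tag{5}$$

Given the bonds and marks, $A_t$ is a constant plus a sum of indicators that certain sets contain an initially active node. It follows that **$\nabla_ig_t$ is non-negative and non-increasing in $s$.**

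This yields a recursion. Let $s^-$ be $s$ with node $j$ silenced, and let $u$ be the successor of $s^-$. Activating $j$ adds each node $i$ to $u$ with probability $w_{ij}$, independently of $u$. Since $\nabla_ig_t$ is non-increasing, the gain in $g_t$ is at most the sum of $(1-u_i)\nabla_ig_t(u)$ over the added nodes. Moreover, $u_i$ is independent of $\nabla_ig_t(u)$. Thus
$$\nabla_jg_{t+1}(s)\le\sum_iw_{ij}\,q_i(s^-)\,P[\nabla_ig_t](s^-).\tag{6}$$
In particular, $\nabla_jg_t\le m^t$.

## III. Results

### A. The least bias for weak connections has three regimes

Let $\Delta(m,h,\delta)$ be the infimum of $m-\hat m$ over all networks, of any size and topology, with parameters $m,h$ and with $w\le\delta$. Define
$$\beta(m,h)=\begin{cases}B(m,h),& m\le1-\sqrt{2h/3},\\[2pt] \tfrac12\big(\sqrt{6h}+m-1\big),&1-\sqrt{2h/3}<m<1+\sqrt{6h},\\[2pt] m-1,& m\ge1+\sqrt{6h}.\end{cases}$$

**Theorem 1.** *As $h\to0$ and $\delta/h\to0$, we have $\Delta(m,h,\delta)/\beta(m,h)\to1$, uniformly in $m>0$. In particular, $\Delta(1,h,\delta)\sim\sqrt{3h/2}$.*

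The onset of the third regime can be located exactly for any input rate. Let
$$m_c(h)=\min_{y>0}\frac{e^{2(h+y)}-e^{h+y}}{y}.\tag{7}$$
For small $h$, this equals $1+\sqrt{6h}+O(h)$ (Appendix A).

**Theorem 2.** *Fix $m,h>0$. There is a sequence of networks with $w\to0$ and $\hat m\to1$ if and only if $m\ge m_c(h)$.*

To compare with all-to-all connectivity, put $x=(1-m)/\sqrt h$ and let $h\to0$ at fixed $x$. For the all-to-all network, $(1-\hat m)/\sqrt h$ tends to the hyperbola $\sqrt{x^2+2}$. As $x$ decreases, the optimum follows this hyperbola down to $x=\sqrt{2/3}$. It then leaves along the tangent $(x+\sqrt6)/2$ and reaches zero at $x=-\sqrt6$.

### B. Coalescence and input bound the growth of fluctuations on every topology

We first derive a bound for finite networks. For $r\ge1$, define
$$K_r(h)=\max_{y>0}\frac{y\,e^{-r(h+y)}}{1-e^{-h-y}},\tag{8}$$
so that $m_c=1/K_2$.

**Proposition.** *Let $w<\lambda$ and $r\ge2$. Put*
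$$h'=h+\ln(1-w)>0,\qquad\rho^r=m^{r-1}K_r(h'),\qquad\theta=\frac1{1-b}\left(1+\frac{2w\,e^{2m/(1-w)}}{(1-w)\lambda}\right).$$
*If $\rho<1$, then*
$$\frac{\hat m^2}{1-\hat m^2}\le\theta^{2/r}\frac{\rho^2}{1-\rho^2}\qquad\text{and}\qquad\hat m\le\rho+\frac{2(\theta-1)}{r}(1-\rho).\tag{9}$$

The proof commutes a gradient with the transition operator, in the manner of Bakry and Émery [11]. The obstacle is that Eq. (6) is evaluated at a different state $s^-$ for each $j$. We remove it by comparison with the same network at the lower input rate $h'$, whose quantities carry a prime.

*Proof.* Define
$$\Gamma_t(s)=\sum_js_j\,(\nabla_jg_t(s))^r .$$

*Step 1: one time step.* Jensen's inequality turns Eq. (6) into
$$(\nabla_jg_{t+1}(s))^r\le m^{r-1}\sum_iw_{ij}\,q_i(s^-)^r\,P[(\nabla_ig_t)^r](s^-).$$
If $s_j=1$, then for every node $k$,
$$q_k'(s)=\frac{1-w_{kj}}{1-w}\,q_k(s^-)\ge q_k(s^-).$$
The successor of $s$ under $P'$ is therefore stochastically smaller than the successor of $s^-$ under $P$. Since $(\nabla_ig_t)^r$ is non-increasing, summing over the active nodes $j$ gives
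$$\Gamma_{t+1}\le m^{r-1}\sum_iy_i\,(q_i')^r\,P'[(\nabla_ig_t)^r].\tag{10}$$

The function $q^r/(1-q)$ is increasing, so Eqs. (2) and (8) imply $y_i(q_i')^r\le K_r(h')\,p_i'$. Because $\nabla_ig_t$ does not depend on $s_i$, we also have $p_i'\,P'[(\nabla_ig_t)^r]=P'[s_i(\nabla_ig_t)^r]$. Hence
$$\Gamma_{t+1}\le\rho^r\,P'\Gamma_t .$$

For $t=0$, where $\nabla_ig_0=1$, we instead insert $y_i(q_i')^r\le K_{r-1}(h')\,p_i'q_i'$ into Eq. (10). Appendix A shows that $K_{r-1}(h')\le K_r(h')/(1-b)$. Iterating, we obtain for $t\ge1$
$$\langle\Gamma_t\rangle\le\frac{\rho^{rt}}{1-b}\Big\langle(P')^{t-1}\sum_ip_i'q_i'\Big\rangle.\tag{11}$$
The expectation still refers to the stationary law at input rate $h$.

*Step 2: removing the primes.* Start both chains from the same stationary state and use the same bonds. For the primed chain, keep each subsequent mark independently with probability $\lambda'/\lambda$. The primed state and its activation probabilities then never exceed the unprimed ones.

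Every active site of the unprimed chain is reached from an initially active site or from at least one mark. Thus $\langle A_t'\rangle\ge(\lambda'/\lambda)\langle A\rangle$. Since $p(1-p)$ is 1-Lipschitz on $[0,1]$, the last expectation in Eq. (11) is at most
$$\nu+\langle A\rangle-\langle A_t'\rangle\le\nu+\frac{w\,e^{-h}}{(1-w)\lambda}\langle A\rangle .$$

By Eq. (2), at most $A/2$ nodes have $y_i>2m$, and all others satisfy $p_i\le e^{h+2m/(1-w)}p_iq_i$. From $\langle A\rangle=\langle\sum_ip_i\rangle$ we get $\langle A\rangle\le2e^{h+2m/(1-w)}\nu$. Altogether,
$$\langle\Gamma_t\rangle\le\theta\,\nu\,\rho^{rt}.$$

*Step 3: summing over time.* The weights $p_iq_i$ in Eq. (5) have total mass $\nu$. Hölder's inequality, $q_i\le1$, and stationarity give
$$d_t\le\nu^{1-2/r}\langle\Gamma_t\rangle^{2/r}\le\nu\,\theta^{2/r}\rho^{2t}.$$
With Eq. (4), this proves the first inequality in Eq. (9). Writing $\kappa=\theta^{2/r}\ge1$, it follows that
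$$\hat m^2\le\frac{\kappa\rho^2}{1+(\kappa-1)\rho^2}\le\rho^2\big[1+(\kappa-1)(1-\rho^2)\big].$$
Thus $\hat m\le\rho+(\kappa-1)(1-\rho)$. Finally, $\kappa-1\le2(\theta-1)/r$ because $r\ge2$. ∎

### C. Optimizing the exponent gives the lower bounds

For Theorem 2, let $m<m_c(h)$ and take $r=2$. As $w\to0$, we have $\rho^2=m/m_c(h')\to m/m_c(h)<1$, while $\theta$ stays bounded. By Eq. (9), $\hat m$ stays bounded away from one. This proves the "only if" part.

For Theorem 1, consider any sequence of networks with $h\to0$ and $w/h\to0$, where $m$ may vary. We show that $m-\hat m\ge(1-o(1))\beta$. For $m\ge1+\sqrt{6h}$, this follows from $\hat m<1$. Otherwise $m$ is bounded, so $\theta\to1$ and $h'/h\to1$. Passing to subsequences, we may assume that $x=(1-m)/\sqrt h$ tends to some $x_0\in[-\sqrt6,\infty]$.

*Case $x_0>\sqrt{2/3}$.* Put $B'=B(m,h')$ and choose
$$r=\frac{1-m+B'}{B'}.$$
By Appendix A, eventually $B'\le1-m$, so that $r\ge2$. The same appendix gives $\rho=m-B'<1$ and $B'/B\to1$. Since $(1-\rho)/r=B'$, Eq. (9) becomes
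$$m-\hat m\ge(3-2\theta)B'=(1-o(1))\,B.$$

*Case $x_0\le\sqrt{2/3}$.* Choose $r=2$. Appendix A gives $\rho^2\le m\,e^{-\sqrt{6h'}}$. If $x_0>-\sqrt6$, then eventually $\rho<1$, and Eq. (9) yields
$$1-\hat m\ge(2-\theta)(1-\rho)\ge\tfrac12\big(\sqrt6+x_0-o(1)\big)\sqrt h .$$
For $x_0=-\sqrt6$, the same final bound follows from $\hat m<1$. Hence $m-\hat m\ge\frac12(\sqrt6-x_0-o(1))\sqrt h$. This is the claim, because $\beta/\sqrt h\to\frac12(\sqrt6-x_0)>0$ throughout this case, including both endpoints.

### D. Feed-forward chains attain the lower bounds

Jensen's inequality in Step 1 loses nothing if all targets of a node are equivalent, and Eq. (8) singles out one optimal drive $y$. This suggests a layered network whose widths keep the drive constant. Fan-out chains were used earlier to preserve memory traces despite saturation [12], and critical branching in feed-forward networks was studied in Ref. [13]. Here we additionally taper the end of the chain, because an abrupt end would lower $\hat m$ at leading order.

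**Construction.** Choose $y>0$ and put
$$q=e^{-h-y},\qquad a=1-q,\qquad\alpha=\frac{ma}{y},\qquad\gamma=mq,\qquad\sigma=\frac{\gamma^2}{\alpha}.$$
By Eq. (7), $\sigma\le m/m_c$, with equality at the minimizing $y$. Choose a depth $D$ and numbers $c_0,\dots,c_{D-1}\in(0,1]$, and set $c_D=0$. Let $\mu_0=1$ and $\mu_{k+1}=c_k\alpha\mu_k$.

For large $n$, layer 0 has $\lceil n/\lambda\rceil$ nodes, and layer $k=1,\dots,D$ has $\lceil n\mu_k/a\rceil$ nodes. We add a sink of $\lceil n^{1/4}\rceil$ nodes. Each node of layer $k$ spreads weight $c_km$ evenly over layer $k+1$ and weight $(1-c_k)m$ evenly over the sink. Each sink node spreads weight $m$ evenly over the sink. Every node thus has branching parameter $m$, and $w\to0$ as $n\to\infty$.

In this limit, the activity of layer $k$ has mean $\sim n\mu_k$ and variance $\sim nv_k$, and $\hat m\to\hat m_\infty$, where (Appendix B)
$$v_0=e^{-h},\qquad v_{k+1}=(c_k\gamma)^2v_k+q\mu_{k+1},\qquad\hat m_\infty=\frac{\sum_kc_k\gamma v_k}{\sum_kv_k}.\tag{12}$$
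Hence $\Delta(m,h,\delta)\le m-\hat m_\infty$ for every $\delta>0$.

We need two consequences of Eq. (12). The Fano factors $f_k=v_k/\mu_k$ obey
$$f_{k+1}=c_k\sigma f_k+q.\tag{13}$$
Summing the recursion for $v_k$ gives $\sum_k[1-(c_k\gamma)^2]v_k\le\sum_k\mu_k$, and therefore
$$2(1-\hat m_\infty)\le\frac{\sum_k\mu_k+\sum_k(1-c_k\gamma)^2v_k}{\sum_kv_k}.\tag{14}$$

**(i) Chain of constant width.** Let $m\le1$, $y=B$, and $c_k=1$ for $k<D$. Then $\alpha=1$ and $\gamma=m-B<1$, so $v_k$ tends to a positive limit. As $D\to\infty$, we obtain $\hat m_\infty\to m-B$. Thus $\Delta\le B$.

**(ii) Slowly widening chain.** Let $m<m_c$ and $h\to0$, with $x\to x_0\in[-\sqrt6,\sqrt{2/3})$. Write $\epsilon=1-m$ and choose $y=\sqrt{2h/3}$. Expanding,
$$\alpha=1+y-\epsilon+O(h),\qquad\gamma=1+O(\sqrt h),\qquad1-\sigma=\sqrt{6h}+\epsilon+O(h).$$
Here $\sigma<1$, and $\alpha>1$ for small $h$. Take $D=2L$, with $c_k=1$ for $k<L$ and $c_k=c=1-h^{1/3}$ for $L\le k<2L$. Then $1-c\alpha\sim h^{1/3}$.

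Now let $L\to\infty$ at fixed small $h$. By Eq. (13), $f_k\le1/(1-\sigma)$ everywhere, and $f_k\to q/(1-\sigma)$ along the widening part. Consequently,
$$\sum_{k\le L}\frac{\mu_k}{\mu_L}\to\frac\alpha{\alpha-1},\qquad\sum_{k\le L}\frac{v_k}{\mu_L}\to\frac q{1-\sigma}\,\frac\alpha{\alpha-1},\qquad\sum_{k>L}\frac{\mu_k}{\mu_L}\le\frac1{1-c\alpha},\qquad\frac{v_{2L}}{\mu_L}\to0 .$$
For all $k<2L$ we have $(1-c_k\gamma)^2=O(h^{2/3})$. Equation (14) gives
$$\limsup_{L\to\infty}2(1-\hat m_\infty)\le\frac{1-\sigma}q\Big(1+\frac{\alpha-1}{1-c\alpha}\Big)+O(h^{2/3})=\sqrt{6h}+\epsilon+O(h^{2/3}).$$
Thus $\Delta\le\frac12(\sqrt{6h}+m-1)+O(h^{2/3})$.

**(iii) Amplifying chain.** Let $h>0$ be arbitrary, $m\ge m_c$, and $y$ the minimizer in Eq. (7). Then $\sigma\ge1$ and $\gamma=\sigma(e^{h+y}-1)/y>1$. Take $D=L+J$, with $c_k=1$ for $k<L$ and $c_k=1/\gamma$ for $L\le k<D$.

By Eq. (13), $f_L\ge Lq$. At fixed $J$ and $L\to\infty$, it follows that $\mu_k/v_L\to0$ and hence $v_k/v_L\to1$ for $L\le k\le D$. Moreover, $\sum_{k<L}v_k\le v_L/(\gamma^2-1)$. Equation (12) gives
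$$\liminf_{L\to\infty}\hat m_\infty\ge\frac{J}{J+1+(\gamma^2-1)^{-1}},$$
which tends to one as $J\to\infty$. This completes the proof of Theorem 2 and shows that $\Delta\le m-1$.

To finish Theorem 1, note that $m\ge m_c$ implies $m>1+\sqrt{6h}$ (Appendix A), so chain (iii) gives $\Delta\le\beta$. If $m<m_c$, pass to a subsequence with $x\to x_0\in[-\sqrt6,\infty]$. Use chain (i) if $x_0\ge\sqrt{2/3}$ and chain (ii) otherwise. In both cases $\Delta\le(1+o(1))\beta$. ∎

The construction explains the constants. In the widening part, the inherited Fano factor is multiplied in each layer by $\sigma\approx m(1-h/y-3y/2)$. At low drive, fresh input dilutes the fluctuations. At high drive, coalescence damps them. The sum $h/y+3y/2$ cannot fall below $\sqrt{6h}$.

### E. A bias of order √h remains for stronger connections

The Proposition requires $w<\lambda$, which at $m=1$ and small $h$ excludes networks of low degree. We now cover these as well, at the cost of the sharp constant.

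**Theorem 3.** *Every network with $m\le1$ satisfies*
$$1-\hat m\ge(1-w)\,e^{-2h}\,\frac{b}{4+6b}.\tag{15}$$
*At $m=1$ and for $h\to0$, every network therefore retains at least a fraction $(1-w)(\frac14-o(1))$ of the all-to-all bias.*

We bound the variance by a sum of influences and estimate this sum through an exploration. The method goes back to fluctuation and decision-tree arguments [14, 15]. Versions with a ghost field or a change of measure appear in Refs. [16, 17]. Here the external input plays the role of the ghost field.

*Proof. Step 1: influences.* Let $e$ range over all bonds and all possible marks, with indicator $\omega_e$ and mean $w_e$. The covariance of $A_0$ with the bond $(j,-t-1)\to(i,-t)$ is $\langle w_{ij}s_jq_i\,P[\nabla_ig_t]\rangle$. Its covariance with the mark at $(i,-t)$ is $\langle\lambda q_i\,P[\nabla_ig_t]\rangle$. Since $\nabla_ig_t\le m^t\le1$ and $p_i\le\lambda+y_i$, Eq. (5) gives
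$$V\le\sum_e\mathrm{Cov}[\omega_e,A_0].\tag{16}$$

*Step 2: exploration.* Fix a node $i$, and let $S\in\{0,1\}$ be its state at time 0. Declare the site $(i,0)$ discovered and query its mark. Then repeatedly query, by a fixed rule, a new bond leading from an undiscovered site into a discovered one. If the bond is open, declare its origin discovered and query that site's mark at once. Stop when a mark is found ($S=1$) or no such bond remains ($S=0$).

The number of discovered sites is dominated by a geometric variable, so the number of queries has finite mean. Whether $e$ is queried does not depend on $\omega_e$, and neither does $S$ if $e$ is not queried. Hence
$$\sum_e\mathrm{Cov}[\omega_e,S]=\Big\langle S\sum_{e\text{ queried}}(\omega_e-w_e)\Big\rangle\le\langle S\rangle+\langle SM\rangle .$$
Here $M$ is the sum of $\omega_e-w_e$ over the queried bonds, and we used that at most one mark is found. Note that $\langle M\rangle=0$.

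Along the exploration, form a product with one factor $e^{bw_e}(1-b)^{\omega_e}$ for each bond query and one factor $e^h(1-\omega_e)$ for each mark query. Each factor has conditional mean at most one, so the product is a non-negative supermartingale. By Eq. (3), $(1-b)e^h=e^{-b}$, so its final value is $(1-S)\,e^{h-bM}$. Thus $\langle(1-S)e^{-bM}\rangle\le e^{-h}$, and
$$b\langle SM\rangle=\langle(1-S)(-bM)\rangle\le\langle(1-S)(e^{-bM}-1)\rangle\le\langle S\rangle-\lambda .$$
Summing over $i$ in Eq. (16), we obtain
$$V\le\langle A\rangle+\frac{\langle A\rangle-\lambda N}{b}.\tag{17}$$

*Step 3: noise.* Let $\bar q_i=\prod_j(1-w_{ij}s_j)$ and $\bar p_i=1-\bar q_i$. Adding an active source of weight $u\le w$ increases $\bar p_i$ by $u\bar q_i$ and $y_i-\bar p_i$ by $u\bar p_i$. It increases $\bar p_i^2$ by at most $2u\bar p_i+wu\bar q_i$. By induction, $\bar p_i^2\le2(y_i-\bar p_i)+w\bar p_i$, that is,
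$$(1-w)\bar p_i\le\bar p_i\bar q_i+2(y_i-\bar p_i).\tag{18}$$

Put $R=\langle\sum_i\bar p_i\rangle$ and $I=\lambda\langle\sum_i\bar q_i\rangle$. Then
$$\langle A\rangle=R+I,\qquad\langle A\rangle-\lambda N\le R,\qquad\Big\langle\sum_i(y_i-\bar p_i)\Big\rangle=m\langle A\rangle-R\le I.$$
Furthermore, $p_iq_i\ge e^{-2h}(\bar p_i\bar q_i+\lambda\bar q_i)$. This gives $I\le e^{2h}\nu$ and, with Eq. (18), $(1-w)R\le2e^{2h}\nu$. Equation (17) now implies
$$(1-w)V\le e^{2h}\nu\,(3+2/b).$$
The claim follows from $2(1-\hat m)\ge1-\hat m^2\ge\nu/V$. ∎

Some dependence on $w$ is unavoidable in Eq. (15). Isolated nodes with self-connections of weight $w=m=1-h$ have $\hat m=me^{-h}$, so that $1-\hat m\le2h$.

## IV. Discussion

We have determined how far a change of static topology can improve on the all-to-all bias of Ref. [3], for small input and weights much smaller than the input rate. When the distance $1-m$ to criticality is at least the all-to-all bias, no topology does better to leading order. At $m=1$, the best topology lowers the bias by the factor $\sqrt3/2$, or about 13%. From $m_c\approx1+\sqrt{6h}$ on, suitable networks give estimates arbitrarily close to one, although the input stays fixed and the all-to-all estimate stays below one.

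These results confirm, at $m=1$ and for weights bounded away from one, the expectation that coalescence matters at leading order on heterogeneous networks. They also make precise how close to criticality a network with $m\le1$ can appear. As an illustration, take the largest cortical estimate quoted in Ref. [3], $\hat m\approx0.994$, and treat it as a fully sampled value. If $m\le1$, the leading-order bound for $w\ll h$ requires $h\lesssim2.4\times10^{-5}$. If one assumes only $w\ll1$, Theorem 3 requires $h\lesssim3\times10^{-4}$. Within the model, a larger input rate would imply $m>1$, whatever the topology.

Our sharp constants require $w\ll h$. For $m=1$ and small weights that are not small compared with $h$, we have shown only that the least bias lies asymptotically between $\sqrt{2h}/4$ and $\sqrt{3h/2}$. We do not know whether the upper value remains optimal there. The optimal chains are large and have very unequal incoming weights, so they mark a limit rather than describe a realistic circuit. Their lack of feedback is inessential, however. At fixed $N$, the estimate is continuous in the weights, and a small admixture of all-to-all connections makes the network strongly connected.

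Finally, we assumed equal branching parameters and input rates for all nodes, and fully sampled activity. The least bias for heterogeneous input, and for the multistep estimator used under subsampling [2], remains to be determined.

## Appendix A: Properties of $B$, $K_r$, and $m_c$

*All-to-all bias.* Equation (3) is equivalent to
$$h=-\ln(1-B/m)-B=\frac{1-m}{m}B+\frac{B^2}{2m^2}+\dots,$$
where all omitted terms are positive. Let $h\to0$. If $x\to x_0$ with $x_0$ finite, it follows first that $B=O(\sqrt h)$ and then that
$$B/\sqrt h\to\sqrt{x_0^2+2}-x_0 .$$
This limit equals $x_0$ at $x_0=\sqrt{2/3}$ and is smaller than $x_0$ beyond. If $x\to\infty$, then $B\le h/(1-m)=o(\sqrt h)$.

For $m\le1$, the rate $h$ is an increasing convex function of $B$ that vanishes at zero. Hence $h'/h\le B(m,h')/B(m,h)\le1$ for $h'\le h$.

*The maximizer in Eq. (8).* Let $\ell(y)=\ln y-\ln(1-e^{-z})$ with $z=h+y$. Then
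$$\ell'(y)=\frac1y-\frac1{e^z-1},\qquad\ell''(y)=-\frac1{y^2}+\frac1{4\sinh^2(z/2)}<0 .$$
The maximizer $y^*_r$ is thus the unique solution of $\ell'(y)=r$, and it decreases with $r$.

At $y=B$, Eq. (3) gives $e^{-z}=1-B/m$ and $\ell'(B)=(1-m+B)/B$. For this value of $r$ we obtain $m^{r-1}K_r=(m-B)^r$. This identity, at input rate $h'$, was used in Sec. III C.

Setting $m=1$ shows that $y^*_1=b$. For $r\ge2$ we therefore have $y^*_{r-1}\le b$, and
$$K_{r-1}\le e^{h+b}K_r=\frac{K_r}{1-b}.$$
Since $B(1,h')\le b$, the same bound holds at input rate $h'$.

*The threshold.* We have $y/z\le e^{-h/z}$ and $z/(1-e^{-z})\le e^{z/2}$. Hence
$$K_2\le\sup_{z>0}e^{-h/z-3z/2}=e^{-\sqrt{6h}},$$
so that $m_c\ge e^{\sqrt{6h}}>1+\sqrt{6h}$. Inserting $y=\sqrt{2h/3}$ into Eq. (7) gives $m_c\le1+\sqrt{6h}+O(h)$.

## Appendix B: Moments of the feed-forward chain

All parameters except $n$ are fixed. Let $X_k$ be the activity of layer $k$ at time $t+k$. The vectors $(X_0,\dots,X_D)$ for different $t$ depend on disjoint sets of bonds and marks, so they are independent and identically distributed. The total activity of the layers thus has variance $\sum_k\mathrm{Var}[X_k]$ and lag-one covariance $\sum_{k<D}\mathrm{Cov}[X_{k+1},X_k]$.

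We show by induction that $\langle X_k\rangle/n\to\mu_k$, that $\mathrm{Var}[X_k]/n\to v_k$, and that $\xi_k=X_k-\langle X_k\rangle$ has fourth moment $O(n^2)$. This holds for the binomial variable $X_0$.

Let $n_{k+1}$ be the size of layer $k+1$. Given $X_k$, the variable $X_{k+1}$ is binomial with $n_{k+1}$ trials and mean $G(X_k)$, where
$$G(X)=n_{k+1}\Big[1-e^{-h}\big(1-c_km/n_{k+1}\big)^X\Big].$$
Uniformly in $X\ge0$, we have $G'=O(1)$ and $G''=O(1/n)$. By construction, $c_km\langle X_k\rangle/n_{k+1}\to y$. Therefore $G(\langle X_k\rangle)/n\to\mu_{k+1}$ and $G'(\langle X_k\rangle)\to c_k\gamma$. Taylor's theorem gives
$$G(X_k)=G(\langle X_k\rangle)+(c_k\gamma+o(1))\,\xi_k+O(\xi_k^2/n),$$
and the last term is bounded in mean square.

The conditional variance of $X_{k+1}$, divided by $n$, is bounded and tends to $q\mu_{k+1}$ in probability. This proves the limits for the mean and the variance, and also $\mathrm{Cov}[X_{k+1},X_k]/n\to c_k\gamma v_k$. The fourth-moment bound carries over because $G$ is Lipschitz and the binomial noise has fourth moment $O(n^2)$.

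The sink changes $A_t$ by at most $\lceil n^{1/4}\rceil$. By the Cauchy–Schwarz inequality, it changes the variance and the covariance by $O(n^{3/4})=o(n)$. This proves Eq. (12).
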